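# Nearly Instance-Optimal Sampling of Node Pairs Within Any Distance

Claude

*Autonomous unpublished manuscript*

Measuring how user similarity falls off with distance in an online social network (OSN) calls for uniform samples of the node pairs within a given distance. We study this problem on undirected graphs whose $n$ node IDs are known. A query returns the neighbor list of one node, and only queries are charged. We give a method that returns an exactly uniform pair within distance $r$, together with its distance and its number of shortest paths. For every radius and on every graph, unweighted or positively weighted, its expected cost is within a factor $O(\log^3 n)$ of that of any exact method for this task, even one tuned to the graph at hand. If $N(a)$ counts the pairs within $a$ hops, a pair within $k$ hops costs $O(\log^{3/2}n\cdot\max_{a+b=k-1}\sqrt{N(a)N(b)/N(k)})$ queries. In particular, $O(\sqrt{n+m}\,\log^{3/2}n)$ queries suffice up to four hops on every graph with $m$ edges. The same method estimates $N(k)$. When only the pair has to be reported, we prove a comparable optimality guarantee up to two hops, and we show that no method has one beyond two hops.

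Additional Key Words and Phrases: Graph sampling, neighborhood function, bidirectional search, instance optimality

## 1. INTRODUCTION

Many questions about an OSN concern pairs of users who are close to each other. Two examples are the following.

- *Homophily as a function of distance.* To learn how far shared interests extend, one compares the similarity of pairs within one, two, three or more hops. Each comparison needs a representative sample of the pairs within that radius.
- *The neighborhood function.* The number $N(k)$ of pairs within $k$ hops, as a function of $k$, determines the distance distribution. Close pairs may be a tiny fraction of all pairs, so the estimates need small relative error.

The obvious methods can be expensive. Drawing arbitrary pairs until one is close takes $n^2/N(k)$ attempts on average. Drawing a node and then a member of its $k$-hop ball favors pairs in small balls, and one hub can make a ball as large as the graph.

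Wang et al. [2014] studied the problem for adjacent pairs and for pairs with a mutual neighbor. Their two-hop methods sample paths of length two and reweight the endpoints. Their finite-sample guarantee requires all degrees in advance, and its sample size grows with the average number of mutual neighbors, which can be of order $n$. This leaves two questions. How can pairs at larger distances be sampled without bias? How many queries does an unbiased sample require on a given network?

We answer both questions, the second up to a polylogarithmic factor, for graphs with known node IDs and neighbor-list queries. Our contributions are as follows.

1) We present *bidirectional pair sampling* (BPS). It returns an exactly uniform pair within any radius, with its distance and its number of shortest paths. It needs no prior statistics of the graph.

2) Our main result determines the cost of this task on each individual graph. We define a parameter $\Lambda$ of the graph and the radius. Every exact sampler needs at least $\Lambda/11$ expected queries (Theorem 4.1), and BPS needs $O(\Lambda\log^3n)$ (Theorem 3.4). We also compare BPS with approximate samplers and with samplers that report only the pair.

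3) We bound the cost of BPS explicitly in terms of the neighborhood function. Up to logarithmic factors, $\sqrt{n+m}$ queries suffice for four hops and $\sqrt{N(2)}$ suffice for six. Repeating BPS $O(\epsilon^{-2})$ times estimates $N(k)$ with relative error $\epsilon$.

The main idea is the following. Any correct method must notice a small set of added shortcut edges that would create many new close pairs. Its query probabilities therefore form a fractional hitting set for all such shortcut sets. We show that a small fractional hitting set restricts the growth of balls outside a few exceptional nodes. This in turn bounds the cost of a bidirectional search between two random node sets, and a few such searches produce a uniform pair.

Section 2 formulates the problem. Section 3 presents BPS, and Section 4 gives the lower bounds. Section 5 treats applications, Section 6 discusses earlier work, and Section 7 concludes. All proofs appear in the Appendix.

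## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a simple undirected graph, not necessarily connected, with $V=\{1,\dots,n\}$, $n\ge2$, and $m=|E|$. We consider two classes of inputs. In the **unweighted class**, edges have length one and the radius $r=k$ is a positive integer. In the **weighted class**, the edge lengths and $r$ are positive reals. Results hold for both classes unless stated otherwise, and all implied constants are absolute.

Write $[u,v]$ for an ordered pair and $d(u,v)$ for its distance. Put $d(u,Y)=\min_{y\in Y}d(u,y)$, with $d(u,\emptyset)=\infty$, and $d_r(u,v)=\min\{d(u,v),r\}$. Define
$$\mathbf S_a=\{[u,v]:d(u,v)\le a\},\qquad N(a)=|\mathbf S_a|,\qquad N=N(r),\qquad B(u)=\{v:d(u,v)\le r\}.$$
The pairs $[u,u]$ are included, so $n\le N\le n^2$.

An algorithm knows $V$ and $r$. A *query* at a node returns its incident edges and their lengths. The *cost* of the algorithm on $G$ is the expected number of distinct nodes it queries. Local computation is free.

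The *record* of $[u,v]\in\mathbf S_r$ consists of $u$, $v$, $d(u,v)$, and the number of shortest paths from $u$ to $v$. For a pair two hops apart, the last entry is its number of mutual neighbors. We distinguish three kinds of algorithms. Each must meet its requirement on every graph of the class.

- An **exact sampler** returns the record of a uniform pair of $\mathbf S_r$.
- A **$\delta$-sampler** does so up to total variation distance $\delta$.
- A **pair-only sampler** returns an exactly uniform pair of $\mathbf S_r$, without the rest of its record.

Our bounds use three parameters, none of which is known to BPS.

**Growth ratio.** Let
$$\Gamma=\max_{a,b\ge0,\ a+b<r}\sqrt{\frac{N(a)N(b)}{N}}.$$

**Shortcut number.** For $Y\subseteq V$, let
$$\mathrm{Sh}(Y)=\{[u,v]:d(u,Y)+d(v,Y)<r\}.$$
These pairs are within distance $r$ once $Y$ is made a clique of short edges. Call $Y$ *critical* if $|\mathrm{Sh}(Y)|>16N$. For weights $\mu:V\to[0,\infty)$, write $\mu(Y)=\sum_{w\in Y}\mu(w)$. Define
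$$\kappa=\min\{\mu(V):\mu(Y)\ge1\text{ for every critical }Y\}.$$

**Search number.** Let $0=\rho_u(1)\le\dots\le\rho_u(n)$ be the distances from $u$ to all nodes, and put $\rho_u(j)=\infty$ for $j>n$. Define
$$\mathbf D_j=\{[u,v]:\rho_u(j)+\rho_v(j)<d_r(u,v)\},\qquad \nu=\max_{j\ge1}\ j\cdot\min\{1,|\mathbf D_j|/N\}.$$
The sets $\mathbf D_j$ are symmetric and decrease with $j$. The number $\beta(u,v)=|\{j:[u,v]\in\mathbf D_j\}|$ measures the length of a balanced bidirectional search between $u$ and $v$.

Finally, set
$$\Lambda=\kappa+\nu.$$
Taking $a=b=0$ and $j=1$ shows that $\Gamma\ge1$ and $\Lambda\ge1/2$.

## 3. NODE PAIR SAMPLING BASED ON BIDIRECTIONAL SEARCH

### 3.1. The Basic Search Operation and Its Cost

An edge is *known* once either endpoint has been queried. Let $\tilde d$ be the distance along known edges. Let $g(u)$ be the distance from $u$ to a nearest unqueried node, or $\infty$ if none is reachable. Both $g(u)$ and such a node can be found from the known edges, because all earlier nodes on a shortest path to it have been queried.

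Call $[u,v]$ *open* if
$$g(u)+g(v)<\min\{\tilde d(u,v),r\}.$$
Our basic operation takes a set $\mathbf P$ of pairs.

> **Algorithm 1: Resolve($\mathbf P$).**
> While some $[u,v]\in\mathbf P$ is open, choose an unqueried node nearest to $u$ and an unqueried node nearest to $v$. Then query both.

A set $C\subseteq V$ *covers* $\mathbf P$ if it contains $w$ or $w'$ whenever
$$[u,v]\in\mathbf P\quad\text{and}\quad d(u,w)+d(v,w')<d_r(u,v).\tag{1}$$
Let $c(\mathbf P)$ be the smallest size of a cover. This function is monotone and subadditive. The next statement extends the vertex-cover argument of Chen et al. [2017] from one pair to many.

**THEOREM 3.1.** *After Resolve($\mathbf P$), the known edges determine $\mathbf P\cap\mathbf S_r$ and the records of its pairs. Any sequence of calls on sets $\mathbf P_1,\mathbf P_2,\dots$ makes at most $2c(\bigcup_i\mathbf P_i)$ queries.*

Thus Resolve competes with every cover, and we may construct covers using full knowledge of $G$. The following bound for products of random sets is the central step.

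**THEOREM 3.2.** *Let $S,T\subseteq V$ be independent random sets that contain each node with probability at most $p>0$ and $p'>0$, respectively. Put $\lambda=pp'N$.*

*(a) We have $\mathrm E[c(S\times T)]\le2\sqrt\lambda\,\Gamma$.*

*(b) Let $q\ge\max\{1,5\kappa\}$ be an integer. Let $\mathbf X$ be a fixed symmetric set of pairs with $|\mathbf D_j\setminus\mathbf X|\le Nq/j$ for all $j>q$. Then*
$$\mathrm E\big[c((S\times T)\setminus\mathbf X)\big]=O\big((1+\lambda)\,q\log n\big).$$

By the definition of $\nu$, the hypothesis of (b) holds with $\mathbf X=\emptyset$ and $q=\lceil5\Lambda\rceil$.

### 3.2. Sampling Node Pairs From $\mathbf S_r$

BPS chooses $u$ with probability roughly proportional to $|B(u)|$. It then chooses $v\in B(u)$ with an acceptance step that cancels the error in the first choice.

Put $J=\lceil\log_2n\rceil$, $h=\lceil60\ln n\rceil$, and $t_j=\min\{1,h2^{-j}\}$ for $0\le j\le J$. A random set *of rate* $t$ contains each node independently with probability $t$. Given sets $T_j$ of rate $t_j$, define the *level* of $u$ as
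$$\ell(u)=\max\{j:|B(u)\cap T_j|\ge t_j2^j\}.\tag{2}$$
The test always passes at $j=0$. The number $2^{\ell(u)}$ estimates $|B(u)|$, and BPS computes it only when needed.

> **Algorithm 2: One ordinary trial.**
> 1. Independently draw sets $T_j$ and $U_j$ of rate $t_j$ for $0\le j\le J$, and an exponential variable $x_u$ of mean one for each node $u$.
> 2. For $\theta=n^{-2},2n^{-2},4n^{-2},\dots$, put $S_j(\theta)=\{u:x_u\le\theta2^j\}$ and call Resolve on
> $$\mathbf P(\theta)=\bigcup_{j=0}^J S_j(\theta)\times(T_j\cup U_j).$$
> Stop at the first $\theta$ for which some node is *active*, meaning $x_u\le\theta2^{\ell(u)}$.
> 3. Let $u$ be the active node that minimizes $x_u2^{-\ell(u)}$, and let $\xi$ be this minimum. Put $\ell=\ell(u)$ and $A=B(u)\cap U_\ell$.
> 4. With probability $\min\{1,|A|/(8t_\ell2^\ell)\}$, return the record of $[u,v]$ for a uniform $v\in A$. Otherwise fail.

The sets $S_j(\theta)$ increase with $j$. So if $u\in S_j(\theta)$, Resolve reveals the outcome of every test in (2) with index at least $j$. This identifies all active nodes, their levels, and the set $A$. Also, $\xi$ is the minimum of $x_u2^{-\ell(u)}$ over all of $V$.

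Let $\pi(u,v)$ be the probability that an ordinary trial returns $[u,v]$. Put
$$W=\sum_u2^{\ell(u)},\qquad\bar\pi=\mathrm E\left[\frac1{8W}\right].$$
We will show that $\pi(u,v)\le\bar\pi$, and that the differences sum to at most $2n^{-7}$.

A *correction trial* removes this remaining bias. It queries every node and computes $\pi$ and $\bar\pi$, which are finite sums of rationals. It then returns the record of each $[u,v]\in\mathbf S_r$ with probability $(n-1)(\bar\pi-\pi(u,v))$, and fails otherwise.

**BPS** runs independent trials until one succeeds. Each trial is a correction trial with probability $1/n$ and an ordinary trial otherwise.

**THEOREM 3.3.** *BPS is an exact sampler, and each trial succeeds with probability at least $1/34$. If correction trials are omitted, its total variation error is at most $34n^{-7}$.*

**THEOREM 3.4.** *On every graph and for every radius, the cost of BPS is*
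$$O\big(\min\{\Lambda\log^3n,\ \Gamma\log^{3/2}n\}\big).$$

Direct evaluation of the sums in a correction trial takes exponential time. The rest of BPS takes expected polynomial time with real arithmetic.

## 4. LOWER BOUNDS FOR NODE PAIR SAMPLING

### 4.1. Exact and Approximate Samplers

A competing sampler may be designed with the input graph in mind, including its node IDs. It only has to remain correct on the other graphs of the class.

**THEOREM 4.1.** *For every graph $G$ and every radius, every exact sampler has cost at least $\Lambda/11$ on $G$. Hence the cost of BPS on $G$ is at most $O(\log^3n)$ times that of any exact sampler on $G$. In the weighted class, this holds even if records omit the number of shortest paths.*

A small permitted error helps a competitor only on a correspondingly small fraction of runs.

**THEOREM 4.2.** *Let $0<\delta\le1/100$, and suppose that some $\delta$-sampler has cost $Q$ on $G$. For every $x>0$, the probability that BPS makes more than $x$ queries on $G$ is*
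$$O\left(\frac{(Q+1)\log^3n}{x}+\delta\log^2n\right).$$

### 4.2. Samplers That Report Only the Pair

Let $\bar\beta$ be the average of $\beta(u,v)$ over $\mathbf S_r$. Let $2G$ denote two disjoint copies of $G$.

**THEOREM 4.3.** *Let $\mathcal A$ be any pair-only sampler.*

*(a) If $\mathcal A$ has cost $Q$ on $G$, then $\Lambda\le11Q+\bar\beta$. In particular, for unweighted graphs and $k\le2$, BPS costs $O((Q+1)\log^3n)$.*

*(b) The cost of $\mathcal A$ on $2G$ is at least $\Lambda(2G)/19\ge\Lambda(G)/19$.*

*(c) In the unweighted class, for $k\ge3$ and even $n$, there is an $n$-node graph on which $\mathcal A$ costs at least $n/32$ while another pair-only sampler costs $2$.*

By (b), BPS remains nearly optimal for pair-only sampling on every doubled graph, at every radius. By (c), no method can have that guarantee on all unweighted graphs once $k\ge3$.

## 5. APPLICATIONS

### 5.1. Pairs Within $k$ Hops

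For unweighted graphs, the monotonicity of $N(\cdot)$ gives
$$\Gamma=\max_{a+b=k-1}\sqrt{\frac{N(a)N(b)}{N(k)}}\ \le\ \sqrt{N(\lfloor(k-1)/2\rfloor)},$$
where $a$ and $b$ are nonnegative integers. Table I lists the resulting bounds.

Table I. Upper bounds on the cost of one uniform pair, omitting a factor $O(\log^{3/2}n)$.

| Radius | Graphs | Cost |
|---|---|---|
| $k=1$ | all | $n/\sqrt{n+m}$ |
| $k=2$ | all | $\sqrt{n(n+m)/N(2)}$ |
| $k=3,4$ | all | $\sqrt{n+m}$ |
| $k=5,6$ | all | $\sqrt{N(2)}$ |
| any $k$ | $N(a)=\Theta(nD^a)$ uniformly for $a=0,\dots,k$ | $\sqrt{n/D}$ |

The last row says that, while balls grow geometrically, the bound for a pair within $k$ hops equals the bound for a single edge.

The rows for $3\le k\le6$ are tight in the worst case, up to the omitted factor. Take two disjoint cliques of size $s$, where $\sqrt n\le s\le n/2$, and leave the other nodes isolated. For $k\ge3$, all $2s^2$ pairs joining the two cliques lie in $\mathbf D_s$, and $N\le3s^2$. Hence $\Lambda\ge2s/3$, while $n+m$ and $N(2)$ are both $\Theta(s^2)$.

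### 5.2. Pair Statistics and the Neighborhood Function

Let $\omega$ be the fraction of $\mathbf S_r$ with a property that can be read from the record and the two users' profiles. Its empirical frequency over $s$ independent runs of BPS has mean exactly $\omega$ and variance $\omega(1-\omega)/s$. Since records contain distances, the same runs give uniform samples at each exact distance that occurs among them.

These runs also estimate $N$. Let $\Xi$ be the sum of $\xi$ over the ordinary trials of one run.

**THEOREM 5.1.** *We have $\mathrm E[\Xi]=8/N$ and $\mathrm E[\Xi^2]=O(N^{-2})$. Hence, for $0<\epsilon<1$, the average $\bar\Xi$ over $O(\epsilon^{-2})$ runs satisfies $|8/\bar\Xi-N|\le\epsilon N$ with probability at least $0.9$.*

Finally, consider the set $\mathbf S^{(2)}$ of Wang et al. [2014], which consists of the ordered pairs of distinct nodes with a mutual neighbor. Run BPS with $k=2$, query both returned nodes, and repeat until the pair lies in $\mathbf S^{(2)}$.

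**THEOREM 5.2.** *On a connected unweighted graph $G$ with $n\ge3$, this procedure returns an exactly uniform pair of $\mathbf S^{(2)}$ at cost $O((Q+1)\log^3n)$. Here $Q$ is the cost on $G$ of any algorithm that samples $\mathbf S^{(2)}$ exactly uniformly on all such graphs.*

## 6. RELATED WORK

Wang et al. [2014] gave estimators for adjacent and two-hop pairs based on vertex sampling and random walks. For adjacent pairs, Eden and Rosenbaum [2018] established the worst-case complexity $n/\sqrt m$ of almost uniform sampling with single-neighbor queries, and Eden et al. [2023] obtained exact uniformity. Tětek and Thorup [2022] studied edge sampling and counting in several models, including the neighbor-list model used here. We know of no earlier instance-wise guarantee for sampling pairs within a radius.

Methods for the neighborhood function based on sketches [Cohen 1997; Palmer et al. 2002; Boldi et al. 2011] read the whole graph. Close pairs can also be viewed as the answers to a join with projection, for which Kim et al. [2023] and Hu and Huang [2026] give samplers. Those works charge for individual tuples, so their costs are not directly comparable with ours.

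For one given source and target, Eckerle et al. [2017] identified the pairs of nodes of which a bidirectional search must expand at least one. Chen et al. [2017] cover these pairs greedily within a factor of two. Resolve and Theorem 3.1 adapt their idea. Haeupler et al. [2025] proved that bidirectional Dijkstra is instance-optimal on positively weighted multigraphs when queries access single edges, and Bertram et al. [2026] treated simple graphs. Our lower bounds share their device of hiding a shortcut in the unexplored part. In our problem the endpoints are not given, and their distribution depends on the whole graph.

Several other ingredients are known. The parameter $\kappa$ is a fractional certificate in the sense of query complexity [Aaronson 2008; Tal 2013]. Estimating sizes by subsampling and by exponential ranks is standard; see Cohen [1997]. Removing a tiny bias through a rare, expensive correction was used for edges by Tětek and Thorup [2022]. The main new step is Theorem 3.2(b), which turns a fractional certificate into a small cover for a many-to-many search.

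## 7. CONCLUSIONS

With known node IDs and neighbor-list queries, the cost of sampling the record of a uniform close pair lies between $\Omega(\Lambda)$ and $O(\Lambda\log^3n)$, on every undirected graph and at every radius. One method attains the upper bound without knowing $\Lambda$. The optimality statement concerns a single sample. We have not determined the best joint cost of many samples, treated access by random walks alone, or evaluated BPS experimentally.

## Appendix

We use two standard inequalities. Throughout, $\gamma=1-1/e$, so $\gamma^2>0.399$.

**LEMMA A.1** (Chernoff bounds [Dubhashi and Panconesi 2009]). *If $X$ is binomial, then $P(X\le\mathrm E[X]/2)\le e^{-\mathrm E[X]/8}$. If $\mathrm E[X]\le M$, then $P(X\ge2M)\le e^{-M/3}$.*

**LEMMA A.2** (Harris's inequality [Harris 1960; Boucheron et al. 2013]). *Let $F$ and $H$ be bounded functions of finitely many independent real random variables. If $F$ is nondecreasing and $H$ is nonincreasing in every variable, then $\mathrm E[FH]\le\mathrm E[F]\,\mathrm E[H]$.*

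### A.1. Proof of Theorem 3.1

An unknown edge has two unqueried endpoints and positive length. So every path from $u$ to $v$ that uses an unknown edge is strictly longer than $g(u)+g(v)$.

Suppose $[u,v]$ is not open. Since $\tilde d\ge d$, we have $g(u)+g(v)\ge d_r(u,v)$. If $d(u,v)\le r$, all shortest paths therefore consist of known edges. If $d(u,v)>r$, then $\tilde d(u,v)>r$ as well. This proves the first claim.

Suppose $[u,v]$ is open. Then every path from $u$ to $v$, known or not, is longer than $g(u)+g(v)$. Hence the two nodes queried in that step satisfy (1), and one of them belongs to a fixed minimum cover of $\bigcup_i\mathbf P_i$. Different steps query different nodes, so there are at most $c(\bigcup_i\mathbf P_i)$ steps. ∎

### A.2. Proof of Theorem 3.2

**Part (a).** Put $\tau=\sqrt\lambda\,\Gamma$. Consider all $[u,w]$ with $d(u,w)<r$ and $pN(d(u,w))\le\tau$. If $a$ is the largest distance among them, their number is at most $N(a)\le\tau/p$. For each such pair with $u\in S$, put $w$ in $C$. This adds at most $\tau$ nodes in expectation. Do the same with $T$ and $p'$.

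If (1) holds for $[u,v]\in S\times T$, then
$$pN(d(u,w))\cdot p'N(d(v,w'))\le pp'N\Gamma^2=\tau^2.$$
One of the two factors is at most $\tau$, so $C$ contains $w$ or $w'$. Thus $C$ is a cover, and $\mathrm E|C|\le2\tau$.

**Part (b).** Let $\mu$ attain the minimum that defines $\kappa$. Put $Z=\{w:\mu(w)\ge1/5\}$, so that $|Z|\le5\kappa\le q$.

For each $u\in V$, list $V\setminus Z$ as $z_u(1),z_u(2),\dots$ in nondecreasing order of distance from $u$ in $G$. Put $\sigma_u(i)=d(u,z_u(i))$, with $\sigma_u(i)=\infty$ beyond the end of the list. Note that $\sigma_u(i)\ge\rho_u(i)$.

*Step 1: shortcuts outside $Z$.* Any $Y\subseteq V\setminus Z$ can be split into at most $1+5\mu(Y)$ parts, each of weight below $2/5$. To see this, add nodes one at a time and close a part as soon as its weight reaches $1/5$.

Split two sets $Y,Y'\subseteq V\setminus Z$ in this way. The union of a part of $Y$ and a part of $Y'$ has weight below one, so it is not critical. Every pair with $d(u,Y)+d(v,Y')<r$ belongs to $\mathrm{Sh}(\cdot)$ of one such union. Therefore
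$$|\{[u,v]:d(u,Y)+d(v,Y')<r\}|\le16N(1+5\mu(Y))(1+5\mu(Y')).$$
For $1\le j\le q$, let $Y$ and $Y'$ be independent subsets of $V\setminus Z$ of rates $1/q$ and $1/j$. Taking expectations and using $5\kappa\le q$ gives
$$\sum_{u,v}P\big(d(u,Y)+d(v,Y')<r\big)\le16N\cdot2\cdot(1+q/j)\le64Nq/j.\tag{3}$$

*Step 2: growth of truncated balls.* Let
$$M(a)=|\{(u,i):i\le q,\ \sigma_u(i)\le a\}|.$$
For $0\le i\le q$, concavity gives $1-(1-1/q)^i\ge\gamma i/q$. Hence $\sum_uP(d(u,Y)\le a)\ge\gamma M(a)/q$. Apply (3) with $j=q$, and use the independence of $Y$ and $Y'$. Since $64/\gamma^2<169$, we get
$$M(a)M(b)\le169q^2N\qquad\text{whenever }a+b<r.\tag{4}$$

*Step 3: pairs that need a long search.* For $j\ge1$, let
$$\mathbf E_j=\{[u,v]\notin\mathbf X:\ \sigma_u(\max\{j,q\})+\sigma_v(j)<d_r(u,v)\}.$$
Suppose $j\le q$ and $[u,v]\in\mathbf E_j$. With probability at least $\gamma^2$, the set $Y$ meets the first $q$ nodes of $u$'s list and $Y'$ meets the first $j$ nodes of $v$'s list. So each such pair contributes at least $\gamma^2$ to the sum in (3). For $j>q$, we have $\mathbf E_j\subseteq\mathbf D_j\setminus\mathbf X$, and the hypothesis applies. In both cases,
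$$|\mathbf E_j|\le169Nq/j.\tag{5}$$

*Step 4: the cover.* Put $\tau=13q\sqrt\lambda$. Let $C$ consist of $Z$ and the following nodes:

1. every $z_u(i)$ with $u\in S$, $i\le q$, $\sigma_u(i)<r$, and $pM(\sigma_u(i))\le\tau$;
2. every $z_v(j)$ with $v\in T$, $j\le q$, $\sigma_v(j)<r$, and $p'M(\sigma_v(j))\le\tau$;
3. every $z_v(j)$ with $v\in T$ and $[u,v]\in\mathbf E_j$ for some $u\in S$;
4. every $z_u(i)$ with $u\in S$ and $[v,u]\in\mathbf E_i$ for some $v\in T$.

As in part (a), groups 1 and 2 each have expected size at most $\tau$. Groups 3 and 4 each have expected size at most $pp'\sum_{j\le n}|\mathbf E_j|$. By (5),
$$\mathrm E|C|\le q+26q\sqrt\lambda+338\lambda q(1+\ln n).$$

It remains to check that $C$ is a cover. Suppose (1) holds for $[u,v]\in(S\times T)\setminus\mathbf X$, with $w,w'\notin Z$. Write $w=z_u(i)$ and $w'=z_v(j)$.

- If $i,j\le q$, then (4) gives $pM(\sigma_u(i))\cdot p'M(\sigma_v(j))\le\tau^2$. So $w$ is in group 1 or $w'$ is in group 2.
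- If $i>q$ and $i\ge j$, then $\sigma_u(\max\{j,q\})\le\sigma_u(i)$. So $[u,v]\in\mathbf E_j$, and $w'$ is in group 3.
- If $j>q$ and $j\ge i$, then symmetrically $[v,u]\in\mathbf E_i$, and $w$ is in group 4.

These cases are exhaustive. ∎

### A.3. Proof of Theorem 3.3

Call the sets $T_j$ *good* if
$$|B(u)|/4<2^{\ell(u)}\le2|B(u)|\qquad\text{for every }u.$$
This holds provided that each test in (2) passes when $|B(u)|\ge2^{j+1}$ and fails when $|B(u)|<2^{j-1}$.

If $t_j=1$, the test is exact. Otherwise it compares a binomial variable of mean $h|B(u)|2^{-j}$ with $h$. By Lemma A.1, it then violates this requirement with probability at most $e^{-h/6}\le n^{-10}$. There are $n(J+1)\le n^2$ tests, so the sets are good with probability at least $1-n^{-8}$. For good sets, $N/4<W\le2N$. In particular,
$$N\bar\pi\ge(1-n^{-8})/16\ge1/17.\tag{6}$$

Now condition on the sets $T_j$, good or not. The variables $x_u2^{-\ell(u)}$ are independent exponentials with rates $2^{\ell(u)}$. So $u$ is chosen with probability $2^{\ell(u)}/W$, and $\xi$ is exponential with rate $W$. This choice is independent of the sets $U_j$.

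Given $u$, a node $v\in B(u)$ belongs to $A$ with probability $t_\ell$. It is then returned with probability at most $1/(8t_\ell2^\ell)$. Multiplying these probabilities and averaging over the $T_j$ gives $\pi(u,v)\le\bar\pi$.

Put $R=|A|/(8t_\ell2^\ell)$, so that $R\le n$. The same computation gives $\mathrm E[R]=N\bar\pi$, while the trial succeeds with probability $\mathrm E[\min\{1,R\}]$.

For good sets, $R>1$ is impossible if $t_\ell=1$. If $t_\ell<1$, it requires a binomial variable of mean below $4h$ to exceed $8h$, which has probability at most $e^{-4h/3}\le n^{-8}$. Thus
$$\sum_{[u,v]\in\mathbf S_r}(\bar\pi-\pi(u,v))=\mathrm E[\max\{R-1,0\}]\le n\cdot2n^{-8}.\tag{7}$$

Since $(n-1)\cdot2n^{-7}\le1$, the correction trial is well defined. A trial of BPS returns each pair of $\mathbf S_r$ with the same probability
$$\left(1-\tfrac1n\right)\pi(u,v)+\tfrac{n-1}n\big(\bar\pi-\pi(u,v)\big)=\left(1-\tfrac1n\right)\bar\pi.$$
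Hence the output is uniform, and by (6) each trial succeeds with probability at least $1/34$. The record is correct by Theorem 3.1.

Without correction trials, $[u,v]$ is returned with probability at least $\pi(u,v)/(N\bar\pi)$. By (6) and (7), the total variation error is at most $34n^{-7}$. ∎

### A.4. Proof of Theorem 3.4

We always have $W\ge n\ge N/n$, and for good sets $W>N/4$. Therefore
$$\mathrm E[(N\xi)^2]=2\,\mathrm E[(N/W)^2]\le2(16+n^{-6})\le33.\tag{8}$$

Let $\mathbf P^*$ be the union of all sets passed to Resolve in one run of BPS.

**LEMMA A.3.** *Let $f$ be a monotone, subadditive function on sets of pairs, with $f(\emptyset)=0$, and let $\alpha\in\{1/2,1\}$. Suppose that $\mathrm E[f(S\times T)]\le K(1+\lambda)^\alpha$ for all $S,T,\lambda$ as in Theorem 3.2. Then $\mathrm E[f(\mathbf P^*)]=O(K\log^{1+\alpha}n)$.*

*Proof.* Fix $\theta$. The sets $S_j(\theta)$ and $T_j\cup U_j$ are independent, with inclusion probabilities at most $\theta2^j$ and $2h2^{-j}$. Thus
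$$\mathrm E[f(\mathbf P(\theta))]\le(J+1)K(1+2h\theta N)^\alpha.\tag{9}$$

Let $\theta_0$ be the first value in the sequence of step 2 that is at least $1/N$. Then $\theta_0<2/N$. Put $\theta_i=2^i\theta_0$. The sets $\mathbf P(\theta)$ increase with $\theta$, and a trial stops at the first $\theta\ge\xi$. So the value of $f$ on the trial's final set is at most
$$f(\mathbf P(\theta_0))+\sum_{i\ge1}f(\mathbf P(\theta_i))\,\mathbf 1(\xi>\theta_{i-1}).$$

Take as independent variables the numbers $-x_u$ and the membership indicators of all $T_j$ and $U_j$. The function $f(\mathbf P(\theta_i))$ is nondecreasing in each of them. Levels can only rise when the $T_j$ grow, so $\xi$ is nonincreasing in each of them. Lemma A.2 therefore applies to every term of the sum.

By (8), $P(\xi>\theta_{i-1})\le33\cdot4^{1-i}$. Together with (9), this bounds the expected contribution of one trial by
$$O(JKh^\alpha)\sum_{i\ge0}2^{\alpha i}4^{-i}=O(K\log^{1+\alpha}n).$$

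Whether a trial takes place depends only on earlier trials, and at most $34$ take place in expectation. Subadditivity completes the proof. ∎

By Theorem 3.1, ordinary trials make at most $2c(\mathbf P^*)$ queries in total. Correction trials add at most $34\cdot\frac1n\cdot n=34$ queries in expectation.

Apply Lemma A.3 to $f=c$. Theorem 3.2(a) allows $K=2\Gamma$ and $\alpha=1/2$. Theorem 3.2(b), with $\mathbf X=\emptyset$ and $q=\lceil5\Lambda\rceil$, allows $K=O(\Lambda\log n)$ and $\alpha=1$. These give the two bounds. ∎

### A.5. Proof of Theorem 4.1

We treat a $\delta$-sampler with $0\le\delta\le1/4$, since this is needed later. Let $Q$ be its cost on $G$, and let $\mu(w)$ be the probability that it queries $w$ on $G$. Then $\mu(V)=Q$.

Suppose $G'$ differs from $G$ only in edges with both endpoints in a set $Y$. With the same random choices, the runs on $G$ and $G'$ agree until a node of $Y$ is queried. Let $\Delta(G,G')$ be the total variation distance between the uniform distributions on the records of the two graphs. Then
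$$\Delta(G,G')\le\mu(Y)+2\delta.\tag{10}$$

Let $G_Y^-$ be obtained by deleting all edges inside $Y$, and $G_Y^+$ by making $Y$ a clique. In the unweighted class the clique edges have length one. In the weighted class they have a length $\eta>0$ that is smaller than every edge length of $G$ and than every positive number of the form $r-d(u,w)-d(v,w')$ or $d_r(u,v)-d(u,w)-d(v,w')$. In both classes, all pairs of $\mathrm{Sh}(Y)$ are within distance $r$ in $G_Y^+$.

*The shortcut number.* If $Y$ is critical, then $G_Y^+$ has more than $16N$ close pairs. So $\Delta(G,G_Y^+)>15/16$, and (10) gives $\mu(Y)\ge1/3$. Thus $3\mu$ is feasible in the definition of $\kappa$, and
$$\kappa\le3Q.\tag{11}$$

*The search number.* Fix $j$, and choose $\mathbf D\subseteq\mathbf D_j$ of size $\min\{N,|\mathbf D_j|\}$. For $Y\subseteq V$, let $\mathbf H$ be the set of $[u,v]\in\mathbf D$ for which some $w,w'\in Y$ satisfy
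$$d(u,w)+d(v,w')<d_r(u,v).\tag{12}$$
By the triangle inequality, $w\ne w'$. We claim that
$$|\mathbf H|\le3N(\mu(Y)+2\delta).\tag{13}$$

Every pair of $\mathbf H$ has a record in $G_Y^+$. Let $\mathbf H^+$ consist of those whose record there is not a record of $G$. If $G_Y^+$ has $x$ such new records in all, it has at most $N+x$ records. Since $|\mathbf H^+|\le\min\{x,N\}$,
$$\Delta(G,G_Y^+)\ge\frac{x}{N+x}\ge\frac{|\mathbf H^+|}{2N}.$$
In the weighted class, (12) implies that the distance strictly decreases. So $\mathbf H^+=\mathbf H$, and (13) follows without using path counts.

In the unweighted class, take $[u,v]\in\mathbf H\setminus\mathbf H^+$. It has the same record in $G$ and $G_Y^+$. By (12), a shortest path of $G$ from $u$ to $w$, the edge $ww'$, and a shortest path of $G$ from $w'$ to $v$ form a walk of length at most $d(u,v)$. This walk is therefore a shortest path of $G_Y^+$. All shortest paths of $G$ survive in $G_Y^+$, and the count is unchanged, so this path already exists in $G$.

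Passing to $G_Y^-$ destroys this path, which either increases the distance or lowers the count. Hence the record of $[u,v]$ in $G$ is not a record of $G_Y^-$, and
$$\Delta(G,G_Y^-)\ge|\mathbf H\setminus\mathbf H^+|/N.$$
Applying (10) to both graphs proves (13).

Now let $Y$ be random of rate $1/j$. For $[u,v]\in\mathbf D_j$, the $j$ nodes nearest to $u$ and the $j$ nodes nearest to $v$ are disjoint, again by the triangle inequality. So $Y$ meets both sets with probability at least $\gamma^2$, and then (12) holds. Taking expectations in (13) and using $3/\gamma^2<8$ gives
$$\min\{1,|\mathbf D_j|/N\}\le8Q/j+16\delta.\tag{14}$$

For $\delta=0$, this says $\nu\le8Q$. With (11), we obtain $\Lambda\le11Q$. The comparison with BPS follows from Theorem 3.4. ∎

### A.6. Proof of Theorem 4.2

Put $L=\lceil(Q+1)/\delta\rceil$, $q=\lceil40(Q+1)\rceil$, and $\mathbf X=\mathbf D_L$. By (11), $q\ge5\kappa$. By (14) and $24\delta<1$, we have $|\mathbf X|\le24\delta N$.

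If $q<j\le L$, then $\delta\le2(Q+1)/j$. The right side of (14) is then at most $q/j<1$, so $|\mathbf D_j|\le Nq/j$. If $j>L$, then $\mathbf D_j\setminus\mathbf X$ is empty. Thus Theorem 3.2(b) applies.

Use Lemma A.3 first with $f(\mathbf P)=c(\mathbf P\setminus\mathbf X)$. Then use it with $f(\mathbf P)=|\mathbf P\cap\mathbf X|$, for which $\mathrm E[f(S\times T)]\le24\delta\lambda$. We get
$$\mathrm E[c(\mathbf P^*\setminus\mathbf X)]=O((Q+1)\log^3n),\qquad\mathrm E|\mathbf P^*\cap\mathbf X|=O(\delta\log^2n).$$
When $\mathbf P^*$ avoids $\mathbf X$, ordinary trials make at most $2c(\mathbf P^*\setminus\mathbf X)$ queries. Correction trials make $O(1)$ queries in expectation. Markov's inequality gives the result. ∎

### A.7. Proof of Theorem 4.3

**Part (a).** The proof of (11) uses only the distribution of the pair, so it applies to $\mathcal A$.

Repeat the proof of (14) with $\mathbf D\subseteq\mathbf D_j\setminus\mathbf S_r$. Every pair of $\mathbf H$ is now close in $G_Y^+$ but not in $G$. Again only the distribution of the pair is used, and we obtain
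$$\min\{1,|\mathbf D_j\setminus\mathbf S_r|/N\}\le8Q/j.\tag{15}$$
Also, $j|\mathbf D_j\cap\mathbf S_r|\le N\bar\beta$. Hence $\nu\le8Q+\bar\beta$ and $\Lambda\le11Q+\bar\beta$.

In an unweighted graph, $\rho_u(2)\ge1$. For $k\le2$ this makes $\mathbf D_2$ empty, so $\bar\beta\le1$ and $\nu\le1$.

**Part (b).** Work in $2G$, let $Q$ be the cost of $\mathcal A$ there, and let $v'$ denote the twin of $v$. The map $[u,v]\mapsto[u,v']$ sends $\mathbf D_j\cap\mathbf S_r$ injectively into $\mathbf D_j\setminus\mathbf S_r$. So (15) gives $\nu(2G)\le16Q$, and hence $\Lambda(2G)\le19Q$.

Doubling the graph doubles $N$ and at least doubles each $|\mathbf D_j|$, so $\nu(G)\le\nu(2G)$. If $Y$ is critical in $G$, then the union of its two copies is critical in $2G$. Adding the weights of twins therefore turns a feasible $\mu$ for $2G$ into a feasible one for $G$. Thus $\kappa(G)\le\kappa(2G)$.

**Part (c).** Let $G_0$ consist of two disjoint cliques of size $n/2$. Form $G_{xy}$ by joining a uniform node $x$ of the first to a uniform node $y$ of the second. The sampler $\mathcal A$ returns a pair with one node in each clique with probability $1/2$ on $G_{xy}$, and with probability zero on $G_0$.

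The two runs agree until $x$ or $y$ is queried. This happens within the first $n/8$ queries with probability at most $1/4$. So, with probability at least $1/4$, the run on $G_{xy}$ makes more than $n/8$ queries. Hence some fixed $G_{xy}$ costs at least $n/32$.

A second sampler first queries these fixed nodes $x$ and $y$. If they are adjacent and their neighbor lists cover $V$, then the diameter is at most three, and it returns a uniform pair of $V\times V$. Otherwise it reads the whole graph. It is correct on every input and costs $2$ on $G_{xy}$. ∎

### A.8. Proof of Theorem 5.1

In an ordinary trial, $\mathrm E[\xi]=\mathrm E[1/W]=8\bar\pi$. So each trial contributes $(1-1/n)8\bar\pi$ to $\Xi$ in expectation. The expected number of trials is $1/((1-1/n)N\bar\pi)$. Wald's identity gives $\mathrm E[\Xi]=8/N$.

Trial $i$ takes place with probability at most $(33/34)^{i-1}$, independently of its own random choices. By (8) and Minkowski's inequality,
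$$\sqrt{\mathrm E[\Xi^2]}\le\frac{\sqrt{33}}N\sum_{i\ge1}(33/34)^{(i-1)/2}=O(1/N).$$
By Chebyshev's inequality, $O(\epsilon^{-2})$ runs put $\bar\Xi$ within relative error $\epsilon/2$ of $8/N$ with probability at least $0.9$. The claim follows. ∎

### A.9. Proof of Theorem 5.2

Write $\deg u$ for the degree of $u$. For any neighbor $x$ of $u$, the node $u$ has a mutual neighbor with at least $\deg x-1$ other nodes. Averaging over $x$ and summing over $u$ gives
$$|\mathbf S^{(2)}|\ge\sum_{xy\in E}\left(\frac{\deg x}{\deg y}+\frac{\deg y}{\deg x}\right)-n\ge2m-n\ge n-2\ge n/3.$$
Therefore
$$N(2)\le|\mathbf S^{(2)}|+2m+n\le2|\mathbf S^{(2)}|+2n\le8|\mathbf S^{(2)}|.\tag{16}$$
The procedure is thus exact and uses at most eight runs of BPS in expectation.

If $Y$ is critical, apply (16) to the connected graph $G_Y^+$. It has more than $2N\ge2|\mathbf S^{(2)}|$ pairs of distinct nodes with a mutual neighbor. So the competing algorithm, run on $G$, must query $Y$ with probability at least $1/2$. This gives $\kappa\le2Q$. Since $\nu\le1$ for $k=2$, Theorem 3.4 completes the proof. ∎
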